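\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{slemma}{Lemma}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle_T}
\newcommand{\nT}[1]{\|#1\|_T}
\newcommand{\one}{\mathbf 1}
\newcommand{\hW}{\widehat W}
\newcommand{\hU}{\widehat U}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hu}{\widehat u}
\newcommand{\hv}{\widehat v^{\,*}}
\newcommand{\hp}{\widehat\pi}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}

\title{\bf The Exact Convergence Rate of the Feasible ARMAr-LASSO under Finite Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ARMAr-LASSO of Tonini, Chiaromonte and Giovannelli regresses a response on its own lags and on the estimated ARMA innovations of $n$ predictors. We determine its worst-case convergence rate with $s$ relevant predictors, $T$ observations, and well-conditioned innovations having $q>4$ moments. Let
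\[
\lambda_*=\sqrt{\frac{\log(en/s)}{T}}+\frac1T\Big(\frac{nT}{s}\Big)^{1/q}\min\Big\{1,\frac{T}{n^{2/q}}\Big\}^{1/q}.
\]
Whenever $s\lambda_*^2\to0$, the $\ell_1$ error is of order $s\lambda_*$ and the in-sample prediction error is of order $s\lambda_*^2$. No choice of the penalty improves either order. The earlier prediction bound was of order at least $sn^{4/q}/T$. For bounded $s$, the range of consistency grows from about $n\ll T^{q/4}$ to $n\ll T^q$, and the Gaussian minimax rate holds up to $n=T^{q/2-1}$. The required properties of the estimated design and of least squares ARMA filters are proved rather than assumed.
\end{abstract}

\section{Introduction}\label{sec:intro}
Error bounds for the LASSO (Tibshirani, 1996) usually rest on two requirements. The penalty must exceed every sample covariance between a regressor and the error, and the design must be well conditioned on nearly sparse vectors (Bickel et al., 2009). Both are harder to meet with economic time series, which are serially correlated and often heavy tailed. To deal with serial correlation, Tonini, Chiaromonte and Giovannelli (2024), henceforth TCG, proposed the ARMAr-LASSO. It replaces each predictor by the residuals of a univariate ARMA fit and adds lags of the response. With $n$ predictors, $s$ of them relevant, $T$ observations and $q>4$ moments, their main result (Theorem 2 and Corollary 1) bounds the prediction error by a quantity of order at least $sn^{4/q}/T$. It assumes a compatibility condition for the estimated design. It also assumes that the largest filtering error is negligible relative to the penalty, even after multiplication by the $\ell_1$ norm of the coefficients.

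This article makes two contributions, both for the same estimator. First, under primitive conditions, we prove oracle inequalities with rates $s\lambda_*$ and $s\lambda_*^2$, where $\lambda_*$ is given in the abstract. The prediction bound improves on that of TCG by a factor of order at least $n^{2/q}$. Estimating all $n$ filters costs no more than the mean squared error of a single filter, and uniform consistency of the filters is not needed in the highest dimensions. Second, we prove matching lower bounds for every rule that selects the penalty. The rate has a Gaussian regime and two polynomial regimes, and none of them is an artifact of the proof. To our knowledge, this exact rate is new even for the ordinary LASSO with independent observations, which is a special case.

The analysis of TCG builds on the mixingale bounds of Adamek et al.\ (2023). For observed regressors, sharper bounds follow from inequalities in the style of Fuk and Nagaev (1971); see Wu and Wu (2016), Han and Tsay (2017) and Babii et al.\ (2022). Han and Wellner (2019) treat heavy tails with independent data, and Chronopoulos et al.\ (2023) and Nobari and Gibberd (2024) study filters fitted to the errors. The Fuk--Nagaev approach sets the penalty above the largest score, whereas $\lambda_*$ can be smaller than that score by a power of $T$. Penalties below the largest score were used by Sun and Zhang (2013) and Bellec et al.\ (2018) to sharpen logarithmic factors under Gaussian noise, and we adapt that idea. Our design bound uses the small-ball method (Koltchinskii and Mendelson, 2015; Lecu\'e and Mendelson, 2017). Our lower bound borrows the spiky designs with which Lecu\'e and Mendelson (2017) show that basis pursuit can fail. It separates small from large penalties, in the spirit of Dalalyan et al.\ (2017) and Bellec (2018).

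Section~\ref{sec:setup} gives the model and describes the rate. Section~\ref{sec:armar} presents the estimator with the upper and lower bounds. Section~\ref{sec:comp} compares them with earlier results, and Section~\ref{sec:conc} concludes. All proofs are in the Supplement.

We use the following notation. For two series, $\ip{a}{b}=T^{-1}\sum_{t=1}^Ta_tb_t$ and $\nT{a}^2=\ip aa$. The lag operator is $L$, and $\|X\|_{L^q}=(E|X|^q)^{1/q}$. For a vector $z$ and a number $x$, the vector $(|z|-x)_+$ has entries $\max(|z_j|-x,0)$. Unless stated otherwise, the positive constants $c,C$ depend only on the fixed parameters $(q,K,\rho,p_y)$ introduced below. Limits are taken as $T\to\infty$. The integers $1\le s\le n$ and the data generating process (DGP) may change with $T$.

\section{Problem Setup}\label{sec:setup}
The response satisfies
\[
y_t=x_t'\alpha^*+\varepsilon_t,\qquad x_t=(x_{1,t},\dots,x_{n,t})'.
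\]
Fix $q>4$, $K\ge1$ and $\rho\in(0,1)$.

\begin{ass}\label{ass:dgp}
(a) The predictors and the error are linear processes,
\[
x_{i,t}=\sum_{k\ge0}\psi_{i,k}u_{i,t-k},\qquad \varepsilon_t=\sum_{k\ge0}\psi_{0,k}\omega_{t-k},
\]
with $\psi_{i,0}=1$ and $|\psi_{i,k}|\le K\rho^k$ for $0\le i\le n$.

(b) The vectors $\eta_t=(u_t',\omega_t)'$ are i.i.d.\ and centered, $u_t$ is independent of $\omega_t$, and
\[
K^{-1}\|a\|_2\le\|a'\eta_t\|_{L^2}\le\|a'\eta_t\|_{L^q}\le K\|a\|_2\qquad\text{for all }a\in\mathbb R^{n+1}.
\]

(c) $\|\alpha^*\|_0\le s$ and $\|\alpha^*\|_2\le K$.
\end{ass}

Part (a) covers ARMA processes with bounded orders and coefficients whose autoregressive roots stay outside a fixed disc of radius greater than one. The dynamics may differ across predictors. Part (b) allows cross-sectional dependence, including the Gaussian Toeplitz innovations simulated by TCG. Given (a) and (b), the norm bound in (c) amounts to a bounded variance for $y_t$, which TCG also require when a response lag is included.

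\subsection{Heavy Tails and Spurious Sample Correlations}
Define
\begin{equation}\label{eq:defs}
\ell=\log(en/s),\quad M=n^{1/q},\quad \bar M=\max(M,\sqrt T),\quad N=\frac{s\bar M^2}{T},\quad \tau=M\Big(\frac TN\Big)^{1/q}.
\end{equation}
Then $\lambda_*=\sqrt{\ell/T}+\tau/T$, and the prediction rate $R=s\lambda_*^2$ satisfies
\begin{equation}\label{eq:R}
R\asymp\frac{s\log(en/s)}{T}+
\begin{cases}
(s/T)^{1-2/q}\,n^{2/q}/T,& n\le T^{q/2},\\[2pt]
(sn^{2/q}/T^2)^{1-2/q},& n>T^{q/2}.
\end{cases}
\end{equation}
Our only growth condition is that this rate vanishes.

\begin{ass}\label{ass:growth}
$R\to0$. Equivalently, $s\log(en/s)=o(T)$ and $sn^{2/q}=o(T^2)$.
\end{ass}

The term $\tau/T$ has the following informal meaning. With $q$ moments, at a typical date one of the $n$ innovations can have size $M$. On $N$ dates the error can have size $(T/N)^{1/q}$. Each coincidence gives some predictor a spurious sample covariance $\tau/T$ with the error. Such a predictor has sample variance of order $\bar M^2/T$, so admitting all $N$ of them adds about $N(\tau/T)^2T/\bar M^2=s(\tau/T)^2$ to the prediction error. A penalty large enough to exclude them costs the same amount through shrinkage. The rate changes form at $n=T^{q/2}$, where a single large innovation starts to dominate the sample variance.

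\section{The ARMAr-LASSO}\label{sec:armar}
Fix an integer $p_y\ge0$ and let $w_t=(u_t',y_{t-1},\dots,y_{t-p_y})'$. The working model of TCG is the linear projection
\[
y_t=w_t'\beta^*+v_t,\qquad E(w_tv_t)=0.
\]
Since $u_t$ is independent of $y_t-u_t'\alpha^*$ and of the lags, $\beta^*=(\alpha^{*\prime},\phi_y')'$ for some $\phi_y\in\mathbb R^{p_y}$. The working model may be misspecified, and $v_t$ is in general serially correlated.

\subsection{Feasible ARMAr-LASSO}
Let $U$ and $\hU$ be the $n\times T$ matrices of true and estimated innovations, with rows $u_i$ and $\hu_i$. Put $\Delta=\hU-U$, and let $\hW$ be $\hU$ with the $p_y$ response lags appended as rows. The estimator is any
\[
\hb\in\mathop{\rm argmin}_{\beta\in\mathbb R^{n+p_y}}\Big\{\tfrac12\nT{y-\hW'\beta}^2+\lambda\|\beta\|_1\Big\}.
\]
Its residual at $\beta^*$ is $\hv=y-\hW'\beta^*=v-\Delta'\alpha^*$. Write $\delta_i=\nT{\hu_i-u_i}$.

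\begin{ass}\label{ass:filter}
(a) $\hu_{i,t}=\sum_{k\ge0}\hp_{i,k}x_{i,t-k}$, where the coefficients are computed from the predictors, $\hp_{i,0}=1$ and $|\hp_{i,k}|\le K\rho^k$.

(b) $\max_iE\min(\delta_i^2,1)\le r_T^2$ for some $r_T\in[T^{-1/2},T^{-1/3}]$.

(c) $\max_i\delta_i=O_p(\bar MT^{-3/4})$.
\end{ass}

Part (b) concerns one filter at a time. Part (c) asks only for uniform accuracy $T^{-1/4}$ when $n\le T^{q/2}$, and it does not require uniform consistency when $n\ge T^{3q/4}$. The next lemma shows that least squares filters satisfy both. Set
\[
\bar\rho=(1+\rho)/2,\qquad b=\big\lceil(q+10)\log T/\log(1/\bar\rho)\big\rceil .
\]

\begin{lemma}\label{lem:ls}
Let Assumptions~\ref{ass:dgp}, \ref{ass:growth} and~\ref{ass:filter}(a) hold. Suppose that the predictors are invertible, with $u_{i,t}=\sum_{k\ge0}\pi_{i,k}x_{i,t-k}$ and $|\pi_{i,k}|\le K\rho^k$, and that
\begin{equation}\label{eq:ls}
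\nT{\hu_i}^2\le\Big(1+\frac{K\log T}{T}\Big)\Big\|\sum_{k=0}^b\pi_{i,k}L^kx_i\Big\|_T^2,\qquad i=1,\dots,n.
\end{equation}
Then Assumption~\ref{ass:filter} holds for large $T$ with $r_T^2=C\log T/T$.
\end{lemma}

\begin{rem}
Take any class of filters that obey Assumption~\ref{ass:filter}(a) and include the true filter, and truncate them at lag $b$. This uses $O(\log T)$ presample values. A minimizer of the residual sum of squares over the class satisfies \eqref{eq:ls}. For $K$ large enough, so does a least squares ARMA fit in such a class with orders chosen by AIC or BIC from a fixed range. The selected orders need not be correct, and the ARMA parameters need not be identified.
\end{rem}

The estimated design is well conditioned regardless of how accurate the filters are.

\begin{lemma}\label{lem:re}
Let Assumptions~\ref{ass:dgp}, \ref{ass:growth} and~\ref{ass:filter}(a) hold. There is $c>0$ such that, for every fixed $D\ge1$, with probability tending to one,
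\[
\nT{\hW'd}\ge c\|d\|_2\qquad\text{for all $d$ with }\|d\|_1\le D\sqrt s\,\|d\|_2 .
\]
\end{lemma}

The score $T^{-1}\hW\hv$ need not be bounded by a multiple of $\lambda_*$. We show instead that the residual is close to a vector whose score nearly obeys such a bound. This vector serves only in the analysis; the estimator does not trim any data.

\begin{theorem}\label{th:score}
Let Assumptions~\ref{ass:dgp}--\ref{ass:filter} hold. There are a constant $C_0$ and a random vector $\nu\in\mathbb R^T$ such that
\[
\nT{\hv-\nu}+\big\|\big(|T^{-1}\hW\nu|-C_0\lambda_*\big)_+\big\|_2=O_p\big(\sqrt R+r_T\big).
\]
\end{theorem}

Lemma~\ref{lem:re} and Theorem~\ref{th:score} give the oracle inequalities.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:dgp}--\ref{ass:filter} hold, and let $\lambda$ be a deterministic sequence with $\lambda\ge2C_0\lambda_*$ and $r_T=O(\sqrt s\,\lambda)$. Then
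\begin{gather*}
\text{(a)}\ \ \|\hb-\beta^*\|_1=O_p(s\lambda),\qquad
\text{(b)}\ \ \nT{\hW'(\hb-\beta^*)}^2=O_p(s\lambda^2),\\
\text{(c)}\ \ \|\hb-\beta^*\|_2=O_p(\sqrt s\,\lambda).
\end{gather*}
If $\min_{j:\beta_j^*\ne0}|\beta_j^*|/(\sqrt s\,\lambda)\to\infty$, all relevant regressors are selected with probability tending to one.
\end{theorem}

With $\lambda=2C_0\lambda_*+r_T/\sqrt s$, the prediction error is $O_p(R+r_T^2)$. Thus the first stage contributes only the additive term $r_T^2$, with no factor involving $n$, $s$ or $\|\alpha^*\|_1$.

\begin{cor}\label{cor:rate}
Under the conditions of Lemma~\ref{lem:ls}, let $n\ge T^a$ for some fixed $a>0$, and take $\lambda=C_\lambda\lambda_*$ with a constant $C_\lambda\ge2C_0$. Then
\[
\|\hb-\beta^*\|_1=O_p(s\lambda_*),\qquad \nT{\hW'(\hb-\beta^*)}^2=O_p(R).
\]
If also $n\le sT^{q/2-1}$, these rates are $s\sqrt{\log(en/s)/T}$ and $s\log(en/s)/T$.
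\end{cor}

\subsection{Sharpness of the Bounds}
\begin{theorem}\label{th:lower}
Let Assumption~\ref{ass:growth} hold with $n\to\infty$ and $n\ge4s$, and let $K$ exceed a constant depending on $q$. Use filters that satisfy Assumption~\ref{ass:filter}(a) and \eqref{eq:ls}, and choose $\lambda>0$ by any rule, possibly data dependent. There is $c>0$, not depending on $T$, such that for all large $T$ each of the events
\[
\big\{\|\hb-\beta^*\|_1\ge c\,s\lambda_*\big\},\qquad\big\{\nT{\hW'(\hb-\beta^*)}^2\ge c\,R\big\}
\]
has probability at least $1/12$ under some DGP satisfying Assumption~\ref{ass:dgp}.
\end{theorem}

The DGPs in the proof are serially independent. Corollary~\ref{cor:rate} and Theorem~\ref{th:lower} therefore show that serial correlation, misspecification of the working model and estimation of the filters all leave the worst-case order unchanged. The Gaussian part of the lower bound is the standard minimax bound and applies to any estimator. The polynomial part is specific to the LASSO.

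\section{Comparison with Earlier Bounds}\label{sec:comp}
Let $s$ be bounded and $n=T^a$. By \eqref{eq:R}, the exact prediction rate is
\[
R\asymp\begin{cases}
T^{-1}\log T,&0<a\le q/2-1,\\
T^{2(a+1)/q-2},&q/2-1<a\le q/2,\\
T^{-2(1-a/q)(1-2/q)},&q/2<a<q.
\end{cases}
\]
Table~\ref{tab} lists the exponents $a$ up to which each result gives the Gaussian rate or consistency. For instance, with $q=8$ the bound of TCG no longer vanishes at $n=T^2$. The estimator in fact has the Gaussian rate up to $n=T^3$ and is consistent for $n=o(T^8)$.

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
&Polynomial term in $\lambda$&Gaussian rate&Consistency\\
\midrule
TCG, Corollary 1&$n^{2/q}T^{-1/2}$&none&$q/4$\\
Babii et al.\ (2022), Corollary 3.1&$n^{2/q}T^{2/q-1}$&$q/4-1$&$q/4-1/2$\\
Han and Tsay (2017), Theorem 1&$n^{1/q}T^{2/q-1}$&$q/2-2$&$q/2-1$\\
This article&$\tau/T$&$q/2-1$&$q$\\
\bottomrule
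\end{tabular}
\caption{Limits on $a$ with $q$ moments and geometrically decaying dependence, taking each paper's design conditions into account. Logarithms and arbitrarily small losses in the exponents are ignored.}\label{tab}
\end{table}

The two middle rows concern observed regressors and allow more general dependence than we do. They are directly comparable with our result when the filters are known.

\begin{rem}
Our hypotheses and those of TCG are not nested. We dispense with their conditions on mixingale coefficients, sample compatibility and the largest sample variance, and with their requirement that $(1+\|\alpha^*\|_1)\max_i\delta_i$ be negligible relative to $\lambda$. In exchange, we fix $p_y$, use uniformly stable linear filters, and bound the moments of all linear combinations of the innovations. The last condition excludes pervasive factors in $u_t$.
\end{rem}

\section{Concluding Remarks}\label{sec:conc}
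We found the worst-case $\ell_1$ and prediction rates of the feasible ARMAr-LASSO for all polynomially growing dimensions at which the prediction rate vanishes. The first stage does not affect these rates. Beyond the Gaussian regime, they are governed by coincidences between large innovations and large errors.

Some questions are left open. Our constants depend on $\rho$, so roots approaching the unit circle are not covered. The optimal penalty depends on $s$ and $q$, and we have not shown that a data-driven choice such as BIC attains it. We also do not claim that the $\ell_2$ bound in Theorem~\ref{th:main}(c) is sharp.

\newpage
\begin{center}{\Large\bf Supplement}\end{center}
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs}
Throughout, Assumptions~\ref{ass:dgp}, \ref{ass:growth} and~\ref{ass:filter}(a) hold and $T$ is large. Hence
\[
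1\le N=o(T),\qquad n\le T^q,\qquad T\lambda_*\ge\bar M,\qquad \bar\rho^{\,b}\le T^{-q-10}.
\]
Fix $\kappa\in(1/q,1/4)$ and an integer $m$ with $m(q/4-1)\ge q+2$, both depending only on $q$.

\subsection{Auxiliary Results}
\paragraph{Linear representations.}
We have $y_t=\sum_{k\ge0}\gamma_k'\eta_{t-k}$ with $\gamma_k=(\alpha_1^*\psi_{1,k},\dots,\alpha_n^*\psi_{n,k},\psi_{0,k})'$. Thus $\|\gamma_k\|_2\le C\rho^k$ and $\|\gamma_k\|_1\le C\sqrt s\rho^k$. For $\varphi\in\mathbb R^{p_y}$, the coefficients of $\omega_{t-1},\dots,\omega_{t-p_y}$ in $\sum_l\varphi_ly_{t-l}$ form a vector $\Psi\varphi$, where $\Psi$ is triangular with unit diagonal and bounded entries. Therefore
\begin{equation}\label{eq:tri}
\|\Psi\varphi\|_2\ge c\|\varphi\|_2 .
\end{equation}
It follows that the covariance matrix of the lags has eigenvalues at least $c$, so $\|\phi_y\|_2\le C$ and
\[
v_t=\omega_t+\sum_{k\ge1}\theta_k'\eta_{t-k},\qquad\|\theta_k\|_2\le C\rho^k.
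\]
Composing the estimated filter with $\psi_j$ gives
\[
\Delta_j=\hu_j-u_j=\sum_{k\ge1}e_{j,k}L^ku_j,\qquad|e_{j,k}|\le K^2(k+1)\rho^k\le C\bar\rho^{\,k}.
\]
Put $\epsilon_j^2=\sum_{k=1}^be_{j,k}^2\le C$.

For deterministic vectors $a_1,a_2$ and lags $k,l$, the products $(a_1'\eta_{t-k})(a_2'\eta_{t-l})$ are uncorrelated over $t$. Hence
\begin{equation}\label{eq:var}
\operatorname{Var}\ip{L^ka_1'\eta}{L^la_2'\eta}\le K^4\|a_1\|_2^2\|a_2\|_2^2/T .
\end{equation}
By Minkowski's inequality, $\nT v^2$, $\nT{L^ly}^2$ and $\ip{L^ly}{v}$ differ from their means by $O_p(T^{-1/2})$.

\paragraph{Tail bounds.}
For martingale differences $X_t$ bounded by $B$, with sum of conditional variances $V_T$, Freedman (1975) gives
\[
P\Big(\Big|\sum_tX_t\Big|\ge x,\ V_T\le V\Big)\le2\exp\Big(-\frac{x^2}{2V+2Bx/3}\Big).
\]
The independent case is Bernstein's inequality. Suppose that at most $Cn$ variables $Z_j$ and an event $\mathcal V$ satisfy
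\begin{equation}\label{eq:tail}
P(|Z_j|>x,\ \mathcal V)\le2e^{-cTx^2}+2e^{-cT^{3/4-\kappa}x},\qquad x>0.
\end{equation}
Integrating the tail beyond $x_0=C\sqrt{\ell/T}$, with $C$ large enough, yields
\begin{equation}\label{eq:soft}
E\Big[\one_{\mathcal V}\sum_j(|Z_j|-x_0)_+^2\Big]\le\frac{Cn}{T}\big(e^{-\ell}+e^{-cT^{1/4-\kappa}}\big)\le\frac{Cs}{T}.
\end{equation}

\paragraph{Spikes and the trimmed error.}
Write $u_{j,t}=\bar u_{j,t}+\tilde u_{j,t}$, where $\bar u_{j,t}=u_{j,t}\one\{|u_{j,t}|\le T^{1/4}\}$. We call a nonzero $\tilde u_{j,t}$ a spike. Define
\[
v_t^{[b]}=\omega_t+\sum_{k=1}^b\theta_k'\eta_{t-k},\qquad v_t^\circ=v_t^{[b]}\one\{|v_t^{[b]}|\le T^\kappa\},
\]
and
\[
\nu_t=\begin{cases}v_t^\circ,&n\le T^{q/2},\\ v_t^\circ\,\one\{\|u_t\|_\infty|v_t^\circ|\le\tau\},&n>T^{q/2}.\end{cases}
\]
The variable $v_t^\circ$ is independent of $u_t$, and $\|v_t^\circ\|_{L^q}\le C$. Let $\sigma_j^2=Eu_{j,t}^2$ and $\mu_{j,k}=E(u_{j,t-k}\nu_t)$. Since $\operatorname{Var}(\sum_{j,k}a_{j,k}u_{j,t-k})\le K^2\sum_{j,k}a_{j,k}^2$, the Cauchy--Schwarz inequality with $a=\mu$ gives
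\begin{equation}\label{eq:bessel}
\sum_{j=1}^n\sum_{k=1}^b\mu_{j,k}^2\le K^2E\nu_t^2\le C.
\end{equation}

\begin{slemma}\label{lem:event}
There is an event $\cE$ with $P(\cE^c)\le C/T$ on which, for all $j\le n$:
\begin{enumerate}
\item[(i)] $u_j$ has at most $m$ spikes at the dates $1-b,\dots,T$;
\item[(ii)] $|\ip{L^k\bar u_j}{L^l\bar u_j}-\sigma_j^2\one\{k=l\}|\le T^{-1/3}$ for $0\le k,l\le b$;
\item[(iii)] $|\ip{L^k\bar u_j}{\nu}-\mu_{j,k}|\le T^{-1/3}$ for $1\le k\le b$;
\item[(iv)] $\sum_{k>b}\bar\rho^{\,k}|u_{j,t-k}|\le T^{-4}$ for $1\le t\le T$.
\end{enumerate}
\end{slemma}

\begin{proof}
A given series has at least $k$ spikes among at most $2T$ dates with probability at most
\begin{equation}\label{eq:count}
(2K^qT^{1-q/4})^k.
\end{equation}
A union bound and the choice of $m$ prove (i).

The summands in (ii) and (iii) are stationary functions of $(\eta_{t-b},\dots,\eta_t)$. They are bounded by $T^{1/2}$ and have bounded variance. Split the dates into residue classes modulo $b+1$ and apply Bernstein's inequality in each class. Each average is then within $T^{-1/3}/2$ of its mean, except with probability $Cb\exp(-cT^{1/6}/b)$. Because $|\tilde u_{j,t}|\le T^{-1/2}|u_{j,t}|^3$, H\"older's inequality shows that the means differ from $\sigma_j^2\one\{k=l\}$ and $\mu_{j,k}$ by at most $CT^{-1/2}$. A union bound proves (ii) and (iii).

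By Markov's inequality, (iv) fails with probability at most $CnT^5\bar\rho^{\,b}\le CT^{-5}$.
\end{proof}

On $\cE$ we can write
\begin{equation}\label{eq:split}
\Delta_j=\bar\Delta_j+\tilde\Delta_j+O(T^{-4}),\qquad
\bar\Delta_j=\sum_{k=1}^be_{j,k}L^k\bar u_j,\qquad
\tilde\Delta_j=\sum_{k=1}^be_{j,k}L^k\tilde u_j,
\end{equation}
where the remainder is uniform over series and dates. The series $\tilde\Delta_j$ vanishes outside a set $I_j$ of at most $mb$ dates.

\begin{slemma}\label{lem:filter}
On $\cE$, for all $j$,
\begin{equation}\label{eq:eps}
\epsilon_j+\nT{\tilde\Delta_j}\le C(\delta_j+T^{-4}).
\end{equation}
If Assumption~\ref{ass:filter}(b) also holds, then $\max_jE\epsilon_j^2\le Cr_T^2$ and
\begin{equation}\label{eq:approx}
\nT{\Delta'\alpha^*}^2=O_p\big((1+sb/\sqrt T)\,r_T^2\,\|\alpha^*\|_2^2\big)=O_p(r_T^2+s/T).
\end{equation}
\end{slemma}

\begin{proof}
By Lemma~\ref{lem:event}(ii), $\nT{\bar\Delta_j}^2=(\sigma_j^2+O(bT^{-1/3}))\epsilon_j^2$. Since $|\bar\Delta_{j,t}|\le\sqrt b\,T^{1/4}\epsilon_j$, the dates in $I_j$ contribute at most $mb^2T^{-1/2}\epsilon_j^2$ to this quantity. Restricting \eqref{eq:split} to the other dates gives $\delta_j+CT^{-4}\ge c\epsilon_j$. The triangle inequality in \eqref{eq:split} then bounds $\nT{\tilde\Delta_j}$, which proves \eqref{eq:eps}. The bound on $E\epsilon_j^2$ follows because $\epsilon_j\le C$ and $P(\cE^c)\le Cr_T^2$.

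Consider the at most $sb$ series $L^ku_i$ with $\alpha_i^*\ne0$ and $1\le k\le b$. Their covariance matrix has spectral norm at most $K^2$. By \eqref{eq:var}, their sample Gram matrix differs from it by $O_p(sb/\sqrt T)$ in Frobenius norm. On $\cE$, therefore,
\[
\nT{\Delta'\alpha^*}^2\le O_p(1+sb/\sqrt T)\sum_i\alpha_i^{*2}\epsilon_i^2+CsT^{-8}\|\alpha^*\|_2^2 .
\]
Markov's inequality gives the first bound in \eqref{eq:approx}. The second follows from $br_T^2/\sqrt T\le bT^{-7/6}=o(1/T)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ls}}
By Markov's inequality, $\max_i\nT{\sum_{k>b}\pi_{i,k}L^kx_i}\le T^{-4}$ except with probability $C/T$. Work on the intersection of this event with $\cE$. Condition \eqref{eq:ls} gives
\[
\delta_i^2+2\ip{u_i}{\Delta_i}\le C\frac{\log T}{T}(1+\nT{u_i}^2).
\]
Let $G_i^2=\sum_{k=1}^b\ip{u_i}{L^ku_i}^2$. Then $|\ip{u_i}{\Delta_i}|\le\epsilon_iG_i+CT^{-4}\nT{u_i}$. Using \eqref{eq:eps} and solving the quadratic inequality in $\delta_i$, we obtain
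\begin{equation}\label{eq:delta}
\delta_i^2\le CG_i^2+C\frac{\log T}{T}(1+\nT{u_i}^2).
\end{equation}
By \eqref{eq:var}, $EG_i^2\le Cb/T$. This proves Assumption~\ref{ass:filter}(b) with $r_T^2=C\log T/T$.

For $k\ge1$, independence gives $E|u_{i,t}u_{i,t-k}|^q\le K^{2q}$. The largest of these products over $i\le n$, $1\le t\le T$ and $1\le k\le b$ is therefore $O_p(M(Tb)^{1/q})$. For given $i$ and $k$, at most $2m$ of them involve a spike. Similarly, $\max_{i,t}|u_{i,t}|=O_p(MT^{1/q})$. Lemma~\ref{lem:event}(ii) now gives
\[
\max_iG_i=O_p\big(\sqrt b\,T^{-1/3}+bMT^{1/q-1}\big),\qquad\max_i\nT{u_i}=O_p\big(1+MT^{1/q-1/2}\big).
\]
Since $q>4$, \eqref{eq:delta} yields $\max_i\delta_i=o_p(\bar MT^{-3/4})$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:re}}
Let $\chi(x)=\min(|x|,1)$, which is subadditive and $1$-Lipschitz. Put
\[
\mathcal K=\{a:\|a\|_2\le1,\ \|a\|_1\le\sqrt s\},\qquad\vartheta=\sqrt{s\ell/T}+\sqrt{N/T}\to0 .
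\]

\emph{Step 1: a uniform law of large numbers.} Fix an integer $J$ and let $T'=\lfloor T/(J+1)\rfloor$. Let $\zeta_1,\dots,\zeta_{T'}$ be i.i.d.\ vectors of dimension at most $(J+1)(n+1)$ whose coordinates have $L^q$ norm at most $K$. We claim that, for every $A>0$,
\begin{equation}\label{eq:ulln}
E\sup_{a\in A\mathcal K}\Big|\frac1{T'}\sum_i\chi(a'\zeta_i)-E\chi(a'\zeta_1)\Big|\le C_J\sqrt{A\vartheta},
\end{equation}
where $C_J$ may also depend on $J$.

For $\Lambda\ge1$, set $\zeta_i^\circ=\zeta_i\one\{\|\zeta_i\|_\infty\le\Lambda\bar M\}$. Then $P(\zeta_i^\circ\ne\zeta_i)\le C_J\Lambda^{-q}$. Let $\Xi=T'^{-1}\sum_i\varsigma_i\zeta_i^\circ$, with independent random signs $\varsigma_i$. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the left side of \eqref{eq:ulln} is at most
\[
C_J\Lambda^{-q}+4A\,E\sup_{a\in\mathcal K}a'\Xi .
\]
For any $x\ge0$ we have $\sup_{a\in\mathcal K}a'\Xi\le\sqrt s\,x+\|(|\Xi|-x)_+\|_2$. Split $\Xi_j$ according to whether $|\zeta_{i,j}|\le T^{1/4}$. The part made of small entries satisfies \eqref{eq:tail}, by Bernstein's inequality. The other part is at most $\Lambda\bar Mn_j/T'$ in absolute value, where $n_j$ counts the large entries. By \eqref{eq:count}, $\sum_jE(n_j-m)_+^2\le C_J$.

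Take $x=C_J\sqrt{\ell/T}+m\Lambda\bar M/T'$ and apply \eqref{eq:soft}. Since $\sqrt s\,\bar M/T=\sqrt{N/T}$, we get $E\sup_{a\in\mathcal K}a'\Xi\le C_J\Lambda\vartheta$. If $A\vartheta\le1$, the choice $\Lambda=(A\vartheta)^{-1/2}$ proves \eqref{eq:ulln}. Otherwise \eqref{eq:ulln} holds because $0\le\chi\le1$.

\emph{Step 2: reduction to a deterministic class.} Let $d=(h',\varphi')'$ satisfy $\|d\|_2=1$ and $\|d\|_1\le D\sqrt s$. Then $(\hW'd)_t=\sum_{k\ge0}a_k'\eta_{t-k}$, where $a_0=(h',0)'$ and
\[
a_k=(h_1e_{1,k},\dots,h_ne_{n,k},0)'+\sum_{l=1}^{\min(k,p_y)}\varphi_l\gamma_{k-l},\qquad k\ge1.
\]
For every realization of the filters,
\begin{equation}\label{eq:class}
\|a_k\|_2\le C\bar\rho^{\,k},\qquad\|a_k\|_1\le CD\sqrt s\,\bar\rho^{\,k},\qquad\sum_{k=0}^{p_y}\|a_k\|_2^2\ge c,
\end{equation}
where the last inequality uses \eqref{eq:tri}. It suffices to prove a lower bound uniformly over all deterministic sequences obeying \eqref{eq:class}.

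\emph{Step 3: the lower bound.} For such a sequence and $J\ge p_y$, the variable $X_t=\sum_{k\le J}a_k'\eta_{t-k}$ has $EX_t^2\ge c$ and $EX_t^4\le C$. The Paley--Zygmund inequality gives $E\chi(X_t)\ge c_0>0$, with $c_0$ independent of $J$ and $D$. Since $E\chi(a_k'\eta_t)\le C\bar\rho^{\,k}$, we can fix $J$, independently of $D$, so that $\sum_{k>J}E\chi(a_k'\eta_t)\le c_0/4$. By subadditivity,
\[
\Big|\sum_{k\ge0}a_k'\eta_{t-k}\Big|\ge\chi(X_t)-\sum_{k>J}\chi(a_k'\eta_{t-k}).
\]
Average over the dates $t_i=(J+1)i$, $i\le T'$. Apply \eqref{eq:ulln} to the independent blocks $(\eta_{t_i},\dots,\eta_{t_i-J})$ with $A=CD$. For each $k>J$, apply it to the vectors $\eta_{t_i-k}$ with $A=CD\bar\rho^{\,k}$. The expected uniform deviations sum to at most $C_J\sqrt{D\vartheta}\to0$.

With probability tending to one, we thus have $T'^{-1}\sum_i|(\hW'd)_{t_i}|\ge c_0/2$ for all $d$ as in Step 2. Consequently $\nT{\hW'd}^2\ge c_0^2T'/(4T)$. \hfill$\square$

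\subsection{Proof of Theorem~\ref{th:score}}
Call a random vector \emph{controlled} if it is the sum of a vector with $\ell_\infty$ norm at most $C\lambda_*$ and a vector with $\ell_2$ norm $O_p(\sqrt R+r_T)$. Finite sums of controlled vectors are controlled, and events of vanishing probability may be discarded. We work on $\cE$, bound $\nT{\hv-\nu}$, and show that $T^{-1}\hW\nu$ is controlled.

\emph{Step 1: the cost of trimming.} We have $\nT{v-v^{[b]}}=O_p(\rho^b)$. Also $v_t^\circ=v_t^{[b]}$ for all $1\le t\le T$, except with probability $CT^{1-\kappa q}\to0$. In particular, for $C$ large enough the event $\mathcal V=\{\nT{v^\circ}^2\le C\}$ has probability tending to one.

A union bound gives $P(\|u_t\|_\infty>x)\le\min\{1,(KM/x)^q\}\le(KM/x)^{q-2}$. If $n>T^{q/2}$, the independence of $u_t$ and $v_t^\circ$ then yields
\begin{equation}\label{eq:trim}
E(v_t^\circ-\nu_t)^2\le\Big(\frac{KM}{\tau}\Big)^{q-2}E|v_t^\circ|^q\le C\Big(\frac NT\Big)^{1-2/q}=\frac{Cs\tau^2}{T^2}\le CR .
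\end{equation}
If $n\le T^{q/2}$, then $v_t^\circ-\nu_t=0$. In both cases $\nT{v-\nu}=O_p(\sqrt R)$, and \eqref{eq:approx} gives $\nT{\hv-\nu}=O_p(\sqrt R+r_T)$.

\emph{Step 2: the response lags.} For $1\le l\le p_y$, the projection property gives $E(y_{t-l}v_t)=0$. Hence
\[
|\ip{L^ly}{\nu}|\le|\ip{L^ly}{v}|+\nT{L^ly}\nT{v-\nu}=O_p(\sqrt R).
\]
As $p_y$ is fixed, this block is controlled.

\emph{Step 3: the true innovations.} Let $E_t$ denote expectation given $\omega_t$ and $(\eta_{t'})_{t'<t}$. These $\sigma$-fields increase with $t$. The $t$-th one determines $v_t^\circ$ and is independent of $u_t$. Write $\ip{u_j}{\nu}=Z_j^{(1)}+Z_j^{(2)}-Z_j^{(3)}+Z_j^{(4)}$, where
\begin{align*}
Z_j^{(1)}&=\frac1T\sum_t\big(\bar u_{j,t}\nu_t-E_t[\bar u_{j,t}\nu_t]\big),&
Z_j^{(2)}&=\frac1T\sum_tE_t[u_{j,t}\nu_t],\\
Z_j^{(3)}&=\frac1T\sum_tE_t[\tilde u_{j,t}\nu_t],&
Z_j^{(4)}&=\ip{\tilde u_j}{\nu}.
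\end{align*}

The martingale $TZ_j^{(1)}$ has increments bounded by $2T^{1/4+\kappa}$. On $\mathcal V$, its conditional variances sum to at most $CT$. Freedman's inequality gives \eqref{eq:tail}, so $Z^{(1)}$ is controlled by \eqref{eq:soft}.

Since $E_t[u_tv_t^\circ]=0$, every unit vector $a$ satisfies
\[
|a'E_t[u_t\nu_t]|=|E_t[a'u_t(v_t^\circ-\nu_t)]|\le K\big(E_t(v_t^\circ-\nu_t)^2\big)^{1/2}.
\]
By \eqref{eq:trim}, $E\|Z^{(2)}\|_2\le C\sqrt R$.

Next, $E|\tilde u_{j,t}|\le K^4T^{-3/4}$. Therefore $\|Z^{(3)}\|_\infty\le CT^{-3/4}\le\lambda_*$ on $\mathcal V$.

By Lemma~\ref{lem:event}(i), $|Z_j^{(4)}|\le mT^{-1}\max_t|u_{j,t}\nu_t|$. If $n>T^{q/2}$, this is at most $m\tau/T$ by the definition of $\nu$. If $n\le T^{q/2}$, then
\[
\sum_j\big(|Z_j^{(4)}|-m\tau/T\big)_+^2\le m^2T^{-2}\tau^{2-q}\sum_{j,t}|u_{j,t}v_t^\circ|^q .
\]
Here $\tau^q=nT/s$, so the right side has expectation at most $Cs\tau^2/T^2\le CR$. All four vectors are therefore controlled.

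\emph{Step 4: the filtering errors.} We use \eqref{eq:split}, Lemma~\ref{lem:event}(iii), and the bounds $|I_j|\le mb$ and $|\nu_t|\le T^\kappa$. They give
\[
\Big|\ip{\Delta_j}{\nu}-\sum_{k=1}^be_{j,k}\mu_{j,k}\Big|\le\sqrt b\,T^{-1/3}\epsilon_j+\sqrt{mb}\,T^{\kappa-1/2}\nT{\tilde\Delta_j}+CT^{-3}.
\]
By \eqref{eq:eps}, Assumption~\ref{ass:filter}(c) and $\kappa<1/4$, the maximum of the right side over $j$ is $o_p(\bar M/T)=o_p(\lambda_*)$. For the remaining term, \eqref{eq:bessel} and Lemma~\ref{lem:filter} yield
\[
E\sum_j\Big(\sum_{k=1}^be_{j,k}\mu_{j,k}\Big)^2\le\sum_jE\epsilon_j^2\sum_{k=1}^b\mu_{j,k}^2\le Cr_T^2 .
\]
Thus $T^{-1}\Delta\nu$ is controlled. Together with Steps 2 and 3, this shows that $T^{-1}\hW\nu$ is controlled. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:main}}
Let $d=\hb-\beta^*$, $F=\nT{\hW'd}$ and
\[
\Theta=\nT{\hv-\nu}+\big\|\big(|T^{-1}\hW\nu|-\lambda/2\big)_+\big\|_2+2\lambda\sqrt{s+p_y}.
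\]
Theorem~\ref{th:score} gives $\Theta=O_p(\sqrt s\,\lambda)$. Comparing the objective at $\hb$ and at $\beta^*$,
\[
\tfrac12F^2\le\ip{\hW'd}{\hv}+\lambda\big(2\sqrt{s+p_y}\,\|d\|_2-\|d\|_1\big)\le\Theta(F+\|d\|_2)-\tfrac\lambda2\|d\|_1 .
\]
Since $\Theta F\le F^2/4+\Theta^2$, it follows that
\begin{equation}\label{eq:basic}
\tfrac14F^2+\tfrac\lambda2\|d\|_1\le\Theta^2+\Theta\|d\|_2 .
\end{equation}

Choose $D$ so that $\Theta\le D\sqrt s\,\lambda/4$ with probability as close to one as desired. Work on this event and on that of Lemma~\ref{lem:re}. If $\|d\|_2>\Theta$, then \eqref{eq:basic} gives $\|d\|_1\le D\sqrt s\,\|d\|_2$. In that case $c^2\|d\|_2^2\le F^2\le8\Theta\|d\|_2$. Hence $\|d\|_2\le C\Theta$ in all cases, which proves (c). Substitution in \eqref{eq:basic} proves (a) and (b). The selection claim follows from $\|d\|_\infty\le\|d\|_2$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:rate}}
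We have $s\ell\ge\log(en)\ge a\log T$, so Lemma~\ref{lem:ls} gives $r_T^2=O(R)$ and Theorem~\ref{th:main} applies. If $n\le sT^{q/2-1}$, then $\tau\le(nT/s)^{1/q}\le\sqrt T$, so $\lambda_*\le2\sqrt{\ell/T}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:lower}}
If the claim were false, it would fail along a subsequence with constants tending to zero. Along a further subsequence, $\tau^2/(T\ell)$ is either bounded or divergent. It suffices to treat these two cases. In both we take $x_t=u_t$ and $\varepsilon_t=\omega_t$. Then $\phi_y=0$ and $v=\omega$, and Lemma~\ref{lem:ls} gives $r_T^2=C\log T/T$. Write $d=\hb-\beta^*$, $f=\hW'd$ and $F=\nT f$.

\paragraph{Case 1: $\tau^2/(T\ell)$ is bounded.}
Here $\lambda_*\asymp\sqrt{\ell/T}$, and we use the standard testing argument. Let $\eta_t$ be standard Gaussian. For $n\ge4s$, there is a set $\mathcal A\subset\{0,1\}^n$ of vectors with $s$ ones, at mutual Hamming distance at least $s/2$, such that $\log|\mathcal A|\ge cs\ell$ (Massart, 2007, Lemma 4.10). Note that $s\ell\to\infty$.

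Let $\alpha^*$ range over $\mu\mathcal A$, where $\mu^2=c_1\ell/T$. The Kullback--Leibler divergence between any two of the resulting data distributions is at most $(T+p_y)s\mu^2$. For $c_1$ small, Fano's inequality shows that every test of $\alpha^*$ errs with average probability at least $1/2$. The candidates are $\mu s/2$ apart in $\ell_1$, so the minimum distance test gives the first bound.

Since $\log|\mathcal A|\le s\ell=o(T)$, a chi-square tail bound and a union bound show that the vectors $U'\alpha$, $\alpha\in\mu\mathcal A$, are $\mu\sqrt s/2$ apart in $\nT\cdot$ with probability tending to one. The fitted values satisfy $\hW'\hb-U'\alpha^*=f+\Delta'\alpha^*$. By \eqref{eq:approx}, $\nT{\Delta'\alpha^*}=o_p(\mu\sqrt s)$ uniformly over the candidates. The minimum distance test based on the fitted values therefore gives $P(F\ge\mu\sqrt s/8)\ge1/2-o(1)$ for some candidate.

\paragraph{Case 2: $\tau^2/(T\ell)\to\infty$.}
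Put $\lambda_0=\tau/T\sim\lambda_*$ and $H=(T/N)^{1/q}\to\infty$, so that $\tau=MH$. By \eqref{eq:defs}, $n/N=\tau^q/T\gg T^{q/2-1}$ and $N/M^2=(N/T)^{1-2/q}\,T/\tau^2$. Since $q>4$,
\begin{equation}\label{eq:orders}
NT=o(n),\quad \sqrt N=o(M),\quad\bar M=o(\tau),\quad T^{1/4}=o(M),\quad\sqrt{\log T/T}=o(\lambda_0).
\end{equation}

\emph{Step 1: the DGP.} Let $\alpha^*$ have $s$ entries equal to $s^{-1/2}$ and the others zero. Set
\[
u_{j,t}=g_{j,t}+M\xi_{j,t},\qquad\omega_t=g_{0,t}+H\xi_{0,t},
\]
where all variables on the right are independent. The $g_{j,t}$ are random signs. The $\xi_{j,t}$ are symmetric with values in $\{0,\pm1\}$, with $P(\xi_{j,t}\ne0)=1/n$ for $j\ge1$ and $P(\xi_{0,t}\ne0)=N/T$. Every coordinate of $\eta_t$ has variance at least $1$ and $L^q$ norm at most $2$. The Marcinkiewicz--Zygmund inequality gives Assumption~\ref{ass:dgp}(b) with $K$ depending only on $q$. By \eqref{eq:approx} and \eqref{eq:orders},
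\begin{equation}\label{eq:small}
\nT{\Delta'\alpha^*}=o_p(\sqrt s\,\lambda_0).
\end{equation}

\emph{Step 2: a test direction.} Let $\cT_0=\{1\le t\le T:\xi_{0,t}\ne0\}$, so $|\cT_0|=O_p(N)$. Let $\cT$ consist of those $t\in\cT_0$ for which $\xi_{j,t}\ne0$ for some $j\ge1$, and let $j(t)$ be the smallest such $j$. The count $|\cT|$ is binomial with mean at least $(1-e^{-1})N$, and $N\ge1$. The Paley--Zygmund inequality gives
\begin{equation}\label{eq:pz}
P(|\cT|\ge N/4)\ge1/11 .
\end{equation}
Except with probability $2NT/n\to0$, for every $t\in\cT$ the series $\xi_{j(t)}$ has no other nonzero value at the dates $1-b,\dots,T$. We work on this event, on which the indices $j(t)$ are distinct. Set $h_{j(t)}=\xi_{0,t}\xi_{j(t),t}$ for $t\in\cT$, set $h_j=0$ otherwise, and let $z=\hU'h$. We claim that
\begin{equation}\label{eq:test}
\nT z=O_p(N/\sqrt s),\qquad\ip z\omega=\big(|\cT|+o_p(N)\big)\lambda_0 .
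\end{equation}

Expand $z=\sum_{k\ge0}\sum_jh_j\hp_{j,k}L^ku_j$. The lags $k>b$ contribute $O(T^{-4})$ to each entry and can be ignored. For $k\le b$, consider the $T\times|\cT|$ matrix with columns $L^ku_{j(t)}$. It is the sum of a random sign matrix and a matrix of spectral norm at most $M$, because the large entries occupy distinct rows and columns. Given the $\xi$'s, the sign matrix has independent entries, so its expected spectral norm is at most $C(\sqrt T+\sqrt{|\cT|})$ (Vershynin, 2018, Theorem 4.4.5). Summing with the weights $K\rho^k$ gives $\nT z=O_p(\sqrt N\bar M/\sqrt T)=O_p(N/\sqrt s)$.

For the second claim, $T\ip z\omega$ has four parts.
\begin{enumerate}
\item The large entries at lag $0$, paired with $H\xi_0$, contribute exactly $MH|\cT|=\tau|\cT|$.
\item The large entries at lags $k\ge1$, paired with $H\xi_0$, contribute at most
\[
\tau\sum_{k\ge1}K\rho^k\,\#\{t\in\cT_0:t+k\in\cT_0\}
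\]
in absolute value. This has expectation at most $C\tau N^2/T=o(N\tau)$.
\item The signs $g_j$, paired with $H\xi_0$, contribute at most $H\sum_kK\rho^k\sum_j|h_j|\,|\sum_tg_{j,t-k}\xi_{0,t}|$ in absolute value. Conditioning on the $\xi$'s shows that this is $O_p(HN^{3/2})=o_p(N\tau)$.
\item The series $g_0$ is independent of $z$. Hence $\sum_tz_tg_{0,t}=O_p(\sqrt N\bar M)=o_p(N\tau)$.
\end{enumerate}
This proves \eqref{eq:test}.

\emph{Step 3: the largest score.} For this DGP,
\begin{equation}\label{eq:sup}
\|T^{-1}\hW\omega\|_\infty=O_p(\lambda_0).
\end{equation}
Indeed, Hoeffding's inequality given $\omega$ yields $\max_{1\le j\le n,\,k\le b}|\ip{L^kg_j}{\omega}|=O_p(\sqrt{\log T/T})$. Each nonzero $\xi_{j,t}$ produces a spike, by \eqref{eq:orders}, and $|\omega_t|\le2H$. Thus $M|\ip{L^k\xi_j}{\omega}|\le2m\lambda_0$ on $\cE$ for $k\le b$. Summing with the weights $K\rho^k$ handles the innovation rows. The response lags contribute $O_p(T^{-1/2})$.

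\emph{Step 4: the prediction error.} Let $\widehat r=y-\hW'\hb=\hv-f$. The optimality conditions of the LASSO give
\begin{equation}\label{eq:kkt}
\|T^{-1}\hW\widehat r\|_\infty\le\lambda,\qquad\ip{\hW'\hb}{\widehat r}=\lambda\|\hb\|_1 .
\end{equation}
By \eqref{eq:var} and \eqref{eq:small},
\begin{equation}\label{eq:signal}
\ip{\hU'\alpha^*}{\hv}=o_p(\sqrt s\,\lambda_0),\qquad\nT{\hU'\alpha^*}+\nT{\hv}=O_p(1).
\end{equation}
None of the stochastic bounds above involves $\lambda$. By \eqref{eq:pz}, there is an event of probability at least $1/12$ on which $|\cT|\ge N/4$, Lemma~\ref{lem:re} applies with $D=3$, and those bounds hold with deterministic $O$ and $o$ terms. We work on this event, for all $\lambda>0$ at once.

Suppose first that $\|\hb\|_1<\sqrt s/2$. On the support of $\alpha^*$, the vector $d$ has $\ell_1$ norm at least $\sqrt s/2$. Hence $\|d\|_2\ge1/2$ and $\|d\|_1\le3\sqrt s/2\le3\sqrt s\,\|d\|_2$. Lemma~\ref{lem:re} gives $F\ge c$. Since $\|d\|_1\ge\sqrt s/2$ and $\sqrt s\,\lambda_0\to0$, both bounds of the theorem hold.

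Now suppose that $\|\hb\|_1\ge\sqrt s/2$. If $\lambda\le\lambda_0/2$, then \eqref{eq:kkt} and \eqref{eq:test} give
\[
\tfrac12\lambda_0|\cT|\ge\ip z{\widehat r}\ge\big(|\cT|-o(N)\big)\lambda_0-\frac{CN}{\sqrt s}\big(F+\nT{\Delta'\alpha^*}\big).
\]
With \eqref{eq:small}, this yields $F\ge c\sqrt s\,\lambda_0$. If $\lambda>\lambda_0/2$, then \eqref{eq:kkt} and \eqref{eq:signal} give
\[
\tfrac12\lambda\sqrt s\le\ip{\hU'\alpha^*+f}{\hv-f}\le o(\sqrt s\,\lambda_0)+CF .
\]
In either case
\begin{equation}\label{eq:Flow}
F\ge c\sqrt s\,\max(\lambda,\lambda_0),
\end{equation}
which proves the prediction bound.

\emph{Step 5: the $\ell_1$ error.} It remains to treat $\|\hb\|_1\ge\sqrt s/2$. Since $f=\omega-\Delta'\alpha^*-\widehat r$, \eqref{eq:sup} and \eqref{eq:kkt} give
\[
F^2\le\|d\|_1(C\lambda_0+\lambda)+F\nT{\Delta'\alpha^*}.
\]
By \eqref{eq:small} and \eqref{eq:Flow}, the last term is at most $F^2/2$. Using \eqref{eq:Flow} again, $\|d\|_1\ge cs\max(\lambda,\lambda_0)\ge cs\lambda_0$. \hfill$\square$

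\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Adamek, R., S. Smeekes, and I. Wilms (2023). Lasso inference for high-dimensional time series. \emph{Journal of Econometrics} 235, 1114--1143.
\item Babii, A., E. Ghysels, and J. Striaukas (2022). Machine learning time series regressions with an application to nowcasting. \emph{Journal of Business \& Economic Statistics} 40, 1094--1106. Numbering as in arXiv:2005.14057.
\item Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
\item Bellec, P. C., G. Lecu\'e, and A. B. Tsybakov (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Annals of Statistics} 46, 3603--3642.
\item Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics} 37, 1705--1732.
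\item Chronopoulos, I., K. Chrysikou, and G. Kapetanios (2023). High dimensional generalised penalised least squares. arXiv:2207.07055.
\item Dalalyan, A. S., M. Hebiri, and J. Lederer (2017). On the prediction performance of the Lasso. \emph{Bernoulli} 23, 552--581.
\item Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Annals of Probability} 3, 100--118.
\item Fuk, D. Kh., and S. V. Nagaev (1971). Probability inequalities for sums of independent random variables. \emph{Theory of Probability and Its Applications} 16, 643--660.
\item Han, Q., and J. A. Wellner (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Annals of Statistics} 47, 2286--2319.
\item Han, Y., and R. S. Tsay (2017). High-dimensional linear regression for dependent observations with application to nowcasting. arXiv:1706.07899, version of July 2017.
\item Koltchinskii, V., and S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices} 2015, 12991--13008.
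\item Lecu\'e, G., and S. Mendelson (2017). Sparse recovery under weak moment assumptions. \emph{Journal of the European Mathematical Society} 19, 881--904.
\item Ledoux, M., and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
\item Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.
\item Nobari, K. S., and A. Gibberd (2024). $\ell_1$-regularized generalized least squares. arXiv:2405.10719.
\item Sun, T., and C.-H. Zhang (2013). Sparse matrix inversion with scaled Lasso. \emph{Journal of Machine Learning Research} 14, 3385--3418.
\item Tibshirani, R. (1996). Regression shrinkage and selection via the Lasso. \emph{Journal of the Royal Statistical Society, Series B} 58, 267--288.
\item Tonini, S., F. Chiaromonte, and A. Giovannelli (2024). ARMAr-LASSO: mitigating the impact of predictor serial correlation on the LASSO. arXiv:2408.09288.
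\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wu, W.-B., and Y. N. Wu (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. \emph{Electronic Journal of Statistics} 10, 352--379.
\end{list}

\end{document}
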